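# The Optimal Small-Gain Constant for MIMO Dynamic Systems with Time-varying Delays of Bounded Growth Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much loop gain is compatible with time-varying delays that are bounded, of unknown size, and restricted only by $\dot\tau\le\mu$, where $0<\mu<1$. The systems are time-invariant and globally Lipschitz, of any dimension, with an incremental gain certified by a quadratic storage function. The largest gain that guarantees global exponential stability of all such systems is characterized by a variational formula in fractional Sobolev norms. It equals the classical Lyapunov-Krasovskii value $\sqrt{1-\mu}$ when $\mu\le1-e^{-\pi/2}$. As $\mu\to1$, however, it decays only like $1/\ln\frac1{1-\mu}$, and the asymptotic constant is found within a factor $\sqrt2$. Above the optimal gain, some linear system is destabilized by smooth periodic delays.

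## 1. Introduction

The delays in a multiple-input-multiple-output (MIMO) system are seldom known or constant. A common assumption is that each one satisfies $\dot\tau\le\mu$ for a known $\mu<1$. It is used, for example, in the adaptive designs for plants with dead-zone inputs of (Zhang & Ge, 2007) and (Li, Chen, Fu & Sun, 2015). In the latter, which is the starting point of this paper, the delayed terms are removed by integrals weighted with $1/(1-\mu)$, and this weight then enters the control law. For a loop of gain $\gamma$, the same device leads to the classical condition $\gamma\le\sqrt{1-\mu}$.

The closest results on this condition are (Gu, Kharitonov & Chen, 2003), (Kao & Rantzer, 2007) and (Briat, 2018). The first gives its Lyapunov-Krasovskii and small-gain forms. The second obtains better tests from frequency-dependent multipliers, but these require a bound on the size of the delay. The third uses the $L_p$ gain $(1-\mu)^{-1/p}$ of the delay operator and obtains exact results for positive systems. Criteria that need no rate bound are also available (Briat, 2018; Leishman & Webb, 2025). However, the peak gain behind such criteria can exceed $\gamma$ by a factor that grows with the dimension.

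Since $(1-\mu)^{-1/2}$ is exactly the worst-case $L_2$ gain of the delay operator, the classical condition looks like the best dimension-free one. We show that this is true for moderate rates and false for rates near one. The reason is that a delay with $\dot\tau<1$ preserves the order of a signal's values. It can stretch an oscillation, but it cannot create new ones. An energy integral does not register this, whereas a double integral of increments does.

With $L=\ln\frac1{1-\mu}$, and for the systems described in Section 2, the contributions are as follows.

i) The optimal constant $\gamma^*(\mu)$ is characterized for every $\mu\in(0,1)$: all systems of gain $\gamma$ are stable for all admissible delays if and only if $\gamma\le\gamma^*(\mu)$.

ii) The classical constant is optimal for $\mu\le1-e^{-\pi/2}\approx0.792$.

iii) For every $\mu\in(0,1)$,
$$\frac{\pi}{2e\,(L+2)}\le\gamma^*(\mu)\le\frac{\pi}{\sqrt2\,e\,L}.$$
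The lower bound exceeds the classical value $e^{-L/2}$ when $L\ge5$. One scalar delay already forces the order $1/L$.

iv) For first-order plants with Lipschitz delayed coupling and dead-zone inputs, a feedback gain proportional to $L+2$ ensures global boundedness, whatever the number of channels.

Several tools are known. Changes of variable in fractional spaces were studied in (Bourdaud & Sickel, 1999). Our upper estimate is a quantitative form of the link between quadratic variation and Besov spaces (Peetre, 1976). Passing from an incremental gain to a fractional norm is a form of nonlinear interpolation (Tartar, 1972). The rank-one interpolation in Lemma 3.4 follows the usual converse of the small-gain theorem (Zhou, Doyle & Glover, 1996).

## 2. Problem Statement and Assumptions

Consider the MIMO time-delay system
$$\dot x=f(x,w)+d(t),\qquad y=Cx,\qquad w_k(t)=y_k(t-\tau_k(t)),\quad k=1,\dots,m,\tag{1}$$
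where $x\in\mathbb R^n$, $y,w\in\mathbb R^m$, and $d$ is a bounded measurable disturbance. Some of the delays may coincide. Initial functions are continuous. Throughout, $0<\mu<1$ and $L=\ln\frac1{1-\mu}$.

**Assumption 2.1.** Each $\tau_k$ is nonnegative, bounded and locally absolutely continuous, and $\dot\tau_k\le\mu$ almost everywhere.

**Assumption 2.2.** The function $f$ is globally Lipschitz and $f(0,0)=0$. There are $P=P^T>0$ and $c>0$ such that, for all $x,x',w,w'$,
$$2(x-x')^TP\,[f(x,w)-f(x',w')]\le-c|x-x'|^2-|C(x-x')|^2+\gamma^2|w-w'|^2.\tag{2}$$

Let $\theta>0$ be a bound on the delays, and write $\|x_t\|=\max_{[t-\theta,t]}|x|$. We call (1) *stable* if there are $K,\alpha>0$ such that every solution satisfies
$$|x(t)|\le Ke^{-\alpha(t-t_0)}\|x_{t_0}\|+K\|d\|_\infty,\qquad t\ge t_0.\tag{3}$$
The constants may depend on $\theta$. The objective is to find the values of $\gamma$ for which Assumptions 2.1 and 2.2 imply stability, whatever $n$ and $m$ are.

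**Remark 2.1.** If $f=Ax+Bw$, with $A$ Hurwitz and $\sup_\omega\|C(j\omega I-A)^{-1}B\|<\gamma$, then (2) holds by the strict bounded real lemma. The classical condition $\gamma\le\sqrt{1-\mu}$ comes from differentiating
$$x^TPx+\frac{\gamma^2}{1-\mu}\sum_k\int_{t-\tau_k(t)}^ty_k(u)^2\,du.$$

**Remark 2.2.** The plant of (Li et al., 2015) takes the form (1) when its inertia matrix is constant, its delayed nonlinearity is globally Lipschitz, and the dead-zone input is a linear state feedback plus a bounded reference term. Indeed, deleting the dead band from each actuator characteristic leaves a function with slopes in some interval $[k_0,k_1]$, $k_0>0$. The difference between the two functions is bounded and is included in $d$.

For $z\in L_2(\mathbb R)$ with Fourier transform $\hat z$, and for real $s$, put
$$\|z\|_s^2=\frac1{2\pi}\int_{\mathbb R}|\omega|^{2s}|\hat z(\omega)|^2d\omega\in[0,\infty].$$
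This quantity is lower semicontinuous under $L_2$ convergence. For $0\le s<1/2$, let $H^s$ consist of the real $z\in L_2$ with $\|z\|_s<\infty$. We use the Sobolev inequality $\|z\|_{L_p}\le K_s\|z\|_s$, where $p=2/(1-2s)$, and the identity
$$\|z\|_s^2=c_s\int_0^\infty\!\!\int_{\mathbb R}\frac{|z(t+u)-z(t)|^2}{u^{1+2s}}\,dt\,du,\qquad0<s<\tfrac12,\tag{4}$$
where $c_s>0$. The set $\mathcal S_0$ of real Schwartz functions whose transforms have compact support in $\mathbb R\setminus\{0\}$ is dense in $H^s$. We also use
$$\int_0^\infty\frac{2\xi^a}{1+\xi^2}\,d\xi=\frac{\pi}{\cos(\pi a/2)},\qquad|a|<1.\tag{5}$$

**Lemma 2.1** (Pólya, 1928). *If a real Laurent polynomial $q$ is positive on $(0,\infty)$, then $(1+\xi)^Nq(\xi)$ has nonnegative coefficients for all large $N$.*

**Lemma 2.2** (Reed & Simon, 1980, Theorem VI.14). *Let $\mathcal K(z)$ be an analytic family of compact operators on a Hilbert space, defined on a connected open set. If $I-\mathcal K(z)$ is invertible at one point, then it is invertible outside a discrete set.*

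## 3. Stability Analysis and Optimality

For $a>0$, let $\mathcal H_a$ be the set of maps $h:\mathbb R\to\mathbb R$ such that $h(t')-h(t)\ge a(t'-t)$ whenever $t'\ge t$. Upward jumps are allowed. If $\tau_k$ satisfies Assumption 2.1 and is extended as a constant before the initial time, then $h_k(t)=t-\tau_k(t)$ belongs to $\mathcal H_{1-\mu}$.

For $h\in\mathcal H_a$, the preimage of an interval of length $\ell$ has length at most $\ell/a$. Hence
$$\int|z\circ h|\le a^{-1}\int|z|.\tag{6}$$

Define
$$\Lambda_s=\sup_{h\in\mathcal H_1}\ \sup_{0\ne y\in H^s}\frac{\|y\circ h\|_s}{\|y\|_s},\qquad\gamma^*(\mu)=\sup_{0\le s<1/2}\frac{(1-\mu)^{1/2-s}}{\Lambda_s},\tag{7}$$
where $y$ is scalar. By (6), density and lower semicontinuity, it is enough to take $y\in\mathcal S_0$. Also $\Lambda_0=1$, so $\gamma^*(\mu)\ge\sqrt{1-\mu}$.

The elements of $\mathcal H_{1-\mu}$ are the maps $t\mapsto h((1-\mu)t)$ with $h\in\mathcal H_1$. Therefore
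$$\sup_{h\in\mathcal H_{1-\mu}}\ \sup_{y\ne0}\frac{\|y\circ h\|_s}{\|y\|_s}=(1-\mu)^{s-1/2}\Lambda_s.\tag{8}$$
Increasing $s$ thus weakens the effect of stretching. The first lemma measures what this costs.

**Lemma 3.1.** *For $0<s<1/2$,*
$$\frac1{\sqrt{1-\sin\pi s}}\le\Lambda_s\le\frac{\sin\pi s}{\pi s\,(1/2-s)}.\tag{9}$$

*Proof.* Put $\varepsilon=1/2-s$ and $\beta=\pi/\cos\pi\varepsilon=\pi/\sin\pi s$.

*Upper bound.* For $\lambda,\nu>0$, define
$$J_\lambda(Y)^2=\frac{\lambda^2\|Y\|_0^2+\|\dot Y\|_0^2}{2\lambda},$$
$$N_\nu(z)^2=\nu^2\int_0^\infty e^{-\nu u}\|z(\cdot+u)-z\|_0^2\,du=\frac1{2\pi}\int\frac{2\nu\omega^2}{\nu^2+\omega^2}|\hat z|^2d\omega.$$
Let $Y\in\mathcal S_0$, $h\in\mathcal H_1$ and $z=Y\circ h$. The inequality $(a-b)^2\le2\big|a|a|-b|b|\big|$ gives
$$|z(t+u)-z(t)|^2\le4\int_{h(t)}^{h(t+u)}|Y\dot Y|.$$
Since $h$ is increasing, a given point lies in $(h(t),h(t+u)]$ for a set of $t$ of measure at most $u$. Thus
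$$\|z(\cdot+u)-z\|_0^2\le4u\|Y\|_0\|\dot Y\|_0\le4uJ_\lambda(Y)^2,$$
and $N_\nu(z)^2\le4J_\lambda(Y)^2$. By (6), we also have $N_\nu(z)^2\le2\nu\|Y\|_0^2\le4(\nu/\lambda)J_\lambda(Y)^2$. Together,
$$N_\nu(Y\circ h)\le2\min\{1,\sqrt{\nu/\lambda}\}\,J_\lambda(Y).\tag{10}$$

Given $y\in\mathcal S_0$, define $Y_\lambda$ by
$$\hat Y_\lambda(\omega)=\frac{|\omega|^{2s}}{\beta}\,\frac{2\lambda^{1+2\varepsilon}}{\lambda^2+\omega^2}\,\hat y(\omega).$$
By (5), $y=\int_0^\infty Y_\lambda\,d\lambda/\lambda$, with absolute convergence in $L_2$. The same formula gives, for every $z\in L_2$,
$$\int_0^\infty\lambda^{-2\varepsilon}J_\lambda(Y_\lambda)^2\frac{d\lambda}\lambda=\frac{\|y\|_s^2}\beta,\qquad\int_0^\infty\nu^{-2\varepsilon}N_\nu(z)^2\frac{d\nu}\nu=\beta\|z\|_s^2.\tag{11}$$
From (10) and the triangle inequality,
$$\nu^{-\varepsilon}N_\nu(y\circ h)\le\int_0^\infty\kappa(\nu/\lambda)\,\lambda^{-\varepsilon}J_\lambda(Y_\lambda)\frac{d\lambda}\lambda,\qquad\kappa(\xi)=2\xi^{-\varepsilon}\min\{1,\sqrt\xi\}.$$
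Here $\int_0^\infty\kappa\,d\xi/\xi=2/s+2/\varepsilon=1/(s\varepsilon)$. Young's convolution inequality and (11) yield $\|y\circ h\|_s\le\|y\|_s/(\beta s\varepsilon)$, as claimed.

*Lower bound.* For $M>1$, let
$$\phi(t)=\int_1^M\lambda^{\varepsilon-1}e^{-\lambda|t|}d\lambda,\qquad\psi(t)=\operatorname{sgn}(t)\phi(t),\qquad R=\frac{\|\psi\|_s}{\|\phi\|_s}.$$
Both functions lie in $H^s$. For $\omega>0$, with $\xi=\lambda/\omega$,
$$\omega^{1-\varepsilon}\hat\phi(\omega)=\int_1^M\frac{2\xi^{1+\varepsilon}}{1+\xi^2}\frac{d\lambda}\lambda,\qquad\omega^{1-\varepsilon}|\hat\psi(\omega)|=\int_1^M\frac{2\xi^{\varepsilon}}{1+\xi^2}\frac{d\lambda}\lambda.$$
In the variable $\ln\omega$, these functions have $L_2$ norms $\sqrt\pi\|\phi\|_s$ and $\sqrt\pi\|\psi\|_s$. They are convolutions of the indicator of $[0,\ln M]$ with kernels of masses $\pi/\cos(\pi\varepsilon/2)$ and $\pi/\sin(\pi\varepsilon/2)$. Each norm is therefore asymptotic to the corresponding mass times $\sqrt{\ln M}$. Hence $R\to\cot(\pi\varepsilon/2)$ as $M\to\infty$.

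Put $y_\pm=R^{-2}\psi\pm\phi$ and $y=y_-+y_+(\cdot-\ell)$. Let $h(t)=t$ for $t<0$ and $h(t)=t+\ell$ for $t\ge0$. As $\ell\to\infty$,
$$\|y\|_s^2\to2(1+R^{-2})\|\phi\|_s^2,\qquad y\circ h\to(1+R^{-2})\psi\ \text{ in }L_2.$$
Lower semicontinuity gives $\Lambda_s^2\ge(1+R^2)/2$. As $M\to\infty$, the right side tends to $1/(2\sin^2(\pi\varepsilon/2))=1/(1-\sin\pi s)$. ∎

We next close the loop in the norm $\|\cdot\|_s$. Time invariance allows a trajectory to be compared with its own translates, which is what (4) requires.

**Lemma 3.2.** *Under Assumptions 2.1 and 2.2 with $\gamma\le\gamma^*(\mu)$, system (1) is stable.*

*Proof.* For small $c'>0$, we have $\frac c2|x|^2\ge c'|Cx|^2$. Dividing (2) by $1+c'$ shows that Assumption 2.2 also holds with a smaller $\gamma$. We may therefore assume that
$$\rho:=\gamma(1-\mu)^{s-1/2}\Lambda_s<1$$
for some $s\in[0,1/2)$. Below, $K$ denotes constants that depend only on $f,C,P,c,\gamma,\mu,s$ and $\theta$. First take $t_0=0$ and $d=0$.

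*Step 1: replacing the initial function by an input.* Let $\chi$ be smooth, zero for $t\le\theta$ and one for $t\ge\theta+1$. Put $\bar x=\chi x$ and $\bar w_k=(C\bar x)_k\circ h_k$. Then
$$\dot{\bar x}=f(\bar x,\bar w)+v,\qquad v=\dot\chi x+\chi f(x,w)-f(\bar x,\bar w),$$
and $v$ is supported in $[\theta,2\theta+1]$.

By Gronwall's inequality, $|x|$ and $|\dot x|$ are at most $K\|x_0\|$ on $[0,2\theta+1]$. Composition with an increasing map does not increase total variation, so the total variation of $v$ is at most $K\|x_0\|$. Hence $|\hat v(\omega)|\le K\|x_0\|/(1+|\omega|)$, and $\|v\|_s\le K\|x_0\|$.

*Step 2: the open-loop estimate.* Let $W\in H^s$ vanish for $t\le0$. Let $X$ vanish for $t\le0$ and solve $\dot X=f(X,W)+v$. Integrating (2) for $X$ and the zero solution gives $X\in L_2$ and the case $s=0$ of
$$\tfrac c2\|X\|_s^2+\|CX\|_s^2\le\gamma^2\|W\|_s^2+K\|v\|_s^2.\tag{12}$$
Integrating (2) for $X$ and $X(\cdot+u)$ gives the same $L_2$ inequality for the increments of $X$, $W$ and $v$. Then (4) proves (12) for $s>0$.

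*Step 3: closing the loop.* Put $X^0=0$, and let $X^{i+1}$ be the response in Step 2 to $W_k=(CX^i)_k\circ h_k$. By (8) and (12),
$$\tfrac c2\|X^{i+1}\|_s^2+\|CX^{i+1}\|_s^2\le\rho^2\|CX^i\|_s^2+K\|x_0\|^2.$$
Thus $\|X^i\|_s\le K\|x_0\|$ for all $i$.

On each interval $[0,T]$, Gronwall's inequality gives
$$\sup_{[0,t]}|X^{i+1}-\bar x|\le K_T\int_0^t\sup_{[0,u]}|X^i-\bar x|\,du,$$
so $X^i\to\bar x$ locally uniformly. The Sobolev inequality and Fatou's lemma imply
$$\|x\|_{L_p[\theta+1,\infty)}\le K\|x_0\|,\qquad p=\frac2{1-2s}<\infty.\tag{13}$$

*Step 4: exponential decay.* For $t\ge2\theta$, equations (1) and (6) give
$$\|x_t\|\le\int_{t-\theta}^t\big(\theta^{-1}|x|+|\dot x|\big)\le K\|x\|_{L_p[t-2\theta,t]}.$$
With (13) and Gronwall's inequality, this shows that $\|x_t\|\le K\|x_0\|$ for all $t\ge0$. The same bound holds from any initial time.

Among $N$ consecutive intervals of length $2\theta$ starting at $\theta+1$, one ends at a time $t$ with $\|x_t\|\le KN^{-1/p}\|x_0\|$. Taking $N$ large, we obtain a $T$, independent of $t_0$, such that $\|x_{t_0+T}\|\le\frac12\|x_{t_0}\|$. When $d\ne0$, Gronwall's inequality adds at most $K\|d\|_\infty$ to the right side. Iteration gives (3). ∎

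For the converse, (8) supplies a different amplified signal for each exponent $s$. We combine finitely many of them into one periodic vector signal that is amplified at every frequency it contains.

Call $(y,h_1,\dots,h_m)$ a *$\gamma$-pattern* of period $T$ if the following hold:

- $y$ is a nonzero $T$-periodic trigonometric polynomial with values in $\mathbb R^m$.
- Each $h_k$ lies in $\mathcal H_{1-\mu}$ and satisfies $h_k(t+T)=h_k(t)+T$.
- The Fourier coefficients $a_l,b_l\in\mathbb C^m$ of $y$ and of $(y_k\circ h_k)_k$, at $\omega_l=2\pi l/T$, satisfy
$$|a_l|<\gamma|b_l|\quad\text{whenever }a_l\ne0.\tag{14}$$

**Lemma 3.3.** *If $\gamma>\gamma^*(\mu)$, then a $\gamma$-pattern exists.*

*Proof.* Fix $\gamma_1\in(\gamma^*(\mu),\gamma)$. To a scalar pair $(y,h)\in\mathcal S_0\times\mathcal H_{1-\mu}$, associate $w=y\circ h\in L_1\cap L_2$ and
$$D(u)=e^u\big(\gamma_1^2|\hat w(e^u)|^2-|\hat y(e^u)|^2\big).$$
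The function $D$ is continuous, and it is nonnegative outside a compact set. For every real $s$,
$$\int D(u)e^{2su}du=\pi\big(\gamma_1^2\|w\|_s^2-\|y\|_s^2\big)\in(-\infty,\infty].\tag{15}$$
For $a,b>0$, the pair $(ay(bt),h(bt)/b)$ produces $(a^2/b)D(u-\ln b)$. Thus every positive multiple of a translate of $D$ also comes from a pair.

*Step 1: for each real $s$, some pair makes (15) positive.* For $0\le s<1/2$, this follows from (8). For $s<0$, take $h(t)=(1-\mu)t$ and use $\gamma_1>\sqrt{1-\mu}$.

For $s\ge1/2$, take $h(t)=t$ for $t<0$ and $h(t)=t+1$ for $t\ge0$. Choose $y\in\mathcal S_0$ with $y(0)\ne y(1)$ and $\int_0^1y\ne0$. Then
$$\hat w(0)=-\int_0^1y\ne0,\qquad\lim_{\omega\to\infty}|\omega\hat w(\omega)|=|y(1)-y(0)|>0.$$
So $\|w\|_s=\infty$ for $s\ge1/2$. Moreover, the function $D_0$ of this pair is strictly positive outside a compact set.

*Step 2: a nonnegative combination.* Choose a compactly supported step function below $D_0$, with integer breakpoints, whose first and last steps are positive. Its integral against $e^{2su}$ is positive for $|s|\ge S$, for some $S>0$.

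For each $s\in[-S,S]$, Step 1 gives a compactly supported step function with dyadic breakpoints that lies below some $D$ and has positive integral against $e^{2su}$. This integral remains positive for nearby $s$. By compactness, finitely many functions $D_0,\dots,D_r$ cover all real $s$.

Let $\delta$ be a common mesh of their step minorants, and let $q_{i,l}$ be the value of the $i$th minorant on $[l\delta,(l+1)\delta)$. Put $q_i(\xi)=\sum_lq_{i,l}\xi^l$. The integral of this minorant against $e^{2su}$ is a positive multiple of $q_i(e^{2s\delta})$. Hence $\max_iq_i>0$ on $(0,\infty)$, and $q_0>0$ outside $(1/Z,Z)$, where $Z=e^{2S\delta}$.

On $[1/(3Z),3Z]$, approximate each $\sqrt{\max(q_i,0)}$ uniformly by a polynomial, square it, and add a small positive constant. This gives positive polynomials $\sigma_i$ with $\sum_i\sigma_iq_i>0$ on that interval.

Now add $(\xi/2Z)^N+(2Z\xi)^{-N}$ to $\sigma_0$. As $N\to\infty$, the resulting contribution to $\sum_i\sigma_iq_i$ tends to zero uniformly on $[1/Z,Z]$. It is positive elsewhere, and it dominates all other terms outside $[1/(3Z),3Z]$. For large $N$, therefore, $\sum_i\sigma_iq_i>0$ on $(0,\infty)$.

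By Lemma 2.1, after multiplying all $\sigma_i$ by one power of $1+\xi$, every $\sigma_i$ and the sum $\sum_i\sigma_iq_i$ have nonnegative coefficients. Write $\sigma_i=\sum_l\sigma_{i,l}\xi^l$. Multiplication by $\xi^l$ corresponds to translation by $l\delta$, so
$$\sum_{i,l}\sigma_{i,l}D_i(u-l\delta)\ge0\quad\text{for all }u.$$

Each nonzero term comes from a pair $(y_k,h_k)$. Stacking the pairs gives vector signals with $|\hat y|\le\gamma_1|\hat w|$. A translate of $D_0$ occurs in the sum, so $\hat w(\omega)\ne0$ for all small and all large $|\omega|$. Adjoining a sufficiently dilated copy of the whole family makes $\hat w(\omega)\ne0$ for every $\omega\ne0$. Consequently,
$$|\hat y(\omega)|<\gamma|\hat w(\omega)|\quad\text{on the compact support of }\hat y.\tag{16}$$

*Step 3: periodization.* Put $\tilde y(t)=\sum_{l\in\mathbb Z}y(t+lT)$. This is a trigonometric polynomial with $Ta_l=\hat y(\omega_l)$, and it is nonzero for large $T$.

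Fix $M>0$. Let $\tilde h_k=h_k$ on $[-M,M]$, continued with slope $1-\mu$ to $[-T/2,T/2)$. Since $\mu>0$, its range lies in $(-T/2,T/2)$ for large $T$. Its extension by $\tilde h_k(t+T)=\tilde h_k(t)+T$ therefore belongs to $\mathcal H_{1-\mu}$.

Let $b_{l,k}$ be the Fourier coefficients of $\tilde y_k\circ\tilde h_k$. By (6),
$$|Tb_{l,k}-\hat w_k(\omega_l)|\le\frac1{1-\mu}\left(\int_{|t|\ge T/2}|y_k|+2\int_{\mathbb R\setminus[h_k(-M),h_k(M)]}|y_k|\right)$$
for all $l$. Taking $M$ and then $T$ large, we obtain (14) from (16). ∎

**Lemma 3.4.** *Suppose that a $\gamma$-pattern with $m$ channels exists. Then some linear system (1) with $m$ channels and smooth periodic delays satisfies Assumptions 2.1 and 2.2 and has an exponentially growing solution with $d=0$.*

*Proof.* Mollifying $h_k$ preserves its slope bound and periodicity relation, and changes each $b_l$ arbitrarily little. Since (14) consists of finitely many strict inequalities, we may take $h_k$ smooth. After subtracting a multiple of $T$ from $h_k$, the delay $\tau_k(t)=t-h_k(t)$ is positive and periodic, with $\dot\tau_k\le\mu$.

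On the space of $T$-periodic, locally square-integrable functions with values in $\mathbb C^m$, define
$$(\mathcal D(z)v)_k(t)=e^{-z\tau_k(t)}v_k(h_k(t)),\qquad\operatorname{Re}z\ge0.$$
Then $\|\mathcal D(z)\|\le(1-\mu)^{-1/2}$. For a matrix kernel $g\in L_1[0,\infty)$ with Laplace transform $G$, let $\mathcal M_g(z)$ multiply the $l$th Fourier coefficient by $G(z+j\omega_l)$. Put $\mathcal K_g(z)=\mathcal M_g(z)\mathcal D(z)$.

This family is analytic for $\operatorname{Re}z>0$ and compact by the Riemann-Lebesgue lemma. It tends to zero as $\operatorname{Re}z\to\infty$. It also depends continuously on $g\in L_1$, uniformly in $z$.

For small $\eta\ge0$, let $b_l(\eta)$ be the coefficients of $\mathcal D(\eta)y$. Set $G_l=a_lb_l(\eta)^*/|b_l(\eta)|^2$ if $a_l\ne0$, and $G_l=0$ otherwise. Let $\Phi$ be the convolution of $T^{-1}\mathbf 1_{[0,T]}$ with itself, so that
$$\hat\Phi(\omega_l)=\delta_{l0},\qquad\sum_l|\hat\Phi(\omega-\omega_l)|=1.$$
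Define the real kernel
$$g(t)=e^{\eta t}\Phi(t)\sum_lG_le^{j\omega_lt}.$$
Then $G(\eta+j\omega_l)=G_l$, so $\mathcal K_g(\eta)y=y$. At $\eta=0$,$$\sup_\omega\|G(j\omega)\|\le\max_l\|G_l\|<\gamma.$$
The kernel depends continuously on $\eta$ in $L_1$. Fix $\eta>0$ for which $\sup_\omega\|G(j\omega)\|<\gamma$ still holds.

Linear combinations of decaying exponentials are dense in $L_1[0,\infty)$. Choose real kernels $g_i(t)=C_ie^{A_it}B_i$, with $A_i$ Hurwitz, that converge to $g$ in $L_1$. For large $i$, these systems satisfy Assumption 2.2 by Remark 2.1.

By Lemma 2.2, $I-\mathcal K_g$ is invertible on the boundary of a small disc centered at $\eta$ in the right half-plane. On this circle, $(I-\mathcal K_{g_i})^{-1}$ is uniformly bounded for large $i$. If these inverses existed throughout the disc for infinitely many $i$, the maximum principle would bound them at $\eta$. That contradicts $(I-\mathcal K_{g_i}(\eta))y\to0$.

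Hence $\mathcal K_{g_i}(z)v=v$ for some large $i$, some $v\ne0$ and some $z$ with $\operatorname{Re}z>0$. Put
$$x(t)=\int_{-\infty}^te^{A_i(t-u)}B_i\,e^{zu}(\mathcal D(z)v)(u)\,du.$$
Then $C_ix=e^{zt}v$, so $x$ is a nonzero solution of (1), and $x(t+T)=e^{zT}x(t)$. Its real or imaginary part grows exponentially along a sequence of times. ∎

The main results follow from these lemmas.

**Theorem 3.1.** *Let $0<\mu<1$ and $\gamma>0$, and define $\gamma^*(\mu)$ by (7). All systems (1), of all dimensions, that satisfy Assumptions 2.1 and 2.2 are stable if and only if $\gamma\le\gamma^*(\mu)$. If $\gamma>\gamma^*(\mu)$, some linear system in this class with smooth periodic delays has an exponentially growing solution.*

*Proof.* Lemma 3.2 gives sufficiency. Lemmas 3.3 and 3.4 give the unstable system. ∎

**Theorem 3.2.** *If $0<\mu\le1-e^{-\pi/2}$, then $\gamma^*(\mu)=\sqrt{1-\mu}$. For every $\mu\in(0,1)$,*
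$$\frac\pi{2e\,(L+2)}\le\gamma^*(\mu)\le\max_{0<\varepsilon\le1/2}\sqrt2\,e^{-L\varepsilon}\sin\frac{\pi\varepsilon}2\le\frac\pi{\sqrt2\,e\,L}.\tag{17}$$

*Proof.* The middle inequality follows from (9) and $\Lambda_0=1$, with $\varepsilon=1/2-s$. The last follows from $\sin\xi\le\xi$ and $\varepsilon e^{-L\varepsilon}\le1/(eL)$.

The function being maximized has logarithmic derivative $\frac\pi2\cot\frac{\pi\varepsilon}2-L\ge\frac\pi2-L$. If $L\le\pi/2$, its maximum is therefore at $\varepsilon=1/2$ and equals $\sqrt{1-\mu}$. This proves the first assertion.

Finally, take $\varepsilon=1/(L+2)$, so that $L\varepsilon=1-2\varepsilon$. The upper bound in (9) gives
$$\gamma^*(\mu)\ge\frac{\pi\varepsilon}{2e}\cdot\frac{(1-2\varepsilon)e^{2\varepsilon}}{\cos\pi\varepsilon}\ge\frac{\pi\varepsilon}{2e},$$
because $(1-2\varepsilon)e^{2\varepsilon}\ge1-4\varepsilon^2\ge\cos\pi\varepsilon$. ∎

**Remark 3.1.** The ratio $\gamma^*(\mu)/\sqrt{1-\mu}=\sup_se^{sL}/\Lambda_s$ is nondecreasing in $\mu$, and (17) shows that it exceeds one at $L=5$. There is thus a critical rate between $0.792$ and $0.994$. The classical constant is optimal below this rate and conservative above it.

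**Remark 3.2.** Theorem 3.1 gives the best constant for the whole class. A particular system may tolerate more gain. The destabilizing delays may decrease rapidly, as Assumption 2.1 permits. Also, Lemma 3.2 uses time invariance and the incremental form of (2), neither of which the classical functional needs.

## 4. Examples and Comparisons

The table compares the classical constant with the bounds in (17). The intervals are rounded outward.

| $\mu$ | $\sqrt{1-\mu}$ | $\gamma^*(\mu)$ |
|---|---|---|
| $0.75$ | $0.5$ | $0.5$ |
| $0.9$ | $0.316$ | $[0.316,\ 0.332]$ |
| $1-10^{-3}$ | $0.032$ | $[0.064,\ 0.119]$ |
| $1-10^{-6}$ | $0.001$ | $[0.036,\ 0.060]$ |

**A plant with dead-zone inputs.** Consider
$$\dot x=F\big(x_1(t-\tau_1(t)),\dots,x_m(t-\tau_m(t))\big)+u+d(t).$$
Here $F$ has Euclidean Lipschitz constant $\ell_F$, and $u_i$ is the output of a dead-zone with input $-kx_i$ and outer slopes in $[k_0,k_1]$. Remove the dead bands as in Remark 2.2, and include $F(0)$ in $d$.

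With $a=kk_0$, $C=I$ and $P=(1+c)a^{-1}I$, the left side of (2) is at most
$$(1+c)\big(\ell_F^2a^{-2}|w-w'|^2-|x-x'|^2\big).$$
Thus Assumption 2.2 holds for every $\gamma>\ell_F/a$. By Theorems 3.1 and 3.2, all solutions are bounded under Assumption 2.1 provided
$$kk_0>\frac{2e}\pi\,\ell_F\Big(2+\ln\frac1{1-\mu}\Big),\tag{18}$$
whatever the value of $m$.

For comparison, let $F$ be multiplication by an orthogonal Hadamard matrix, whose entries are $\pm m^{-1/2}$. The classical functional requires $a>(1-\mu)^{-1/2}$, and the peak-gain test requires $a>\sqrt m$. For $m=(1-\mu)^{-1}=2^{20}$, both require $a>1024$, whereas (18) holds with $a=28$.

**One scalar delay.** The logarithm cannot be removed even for $m=1$. Let $y(t+1)=-y(t)$, with
$$y(t)=\min\Big\{L,\ \ln\frac1{2|t|}\Big\},\qquad|t|\le\tfrac12.$$
For each integer $i$, put $h(t)=i+(1-\mu)(t-i)$ on $[i-\frac12,i+\frac12)$. This map reads only the flat peaks of $y$, so $y\circ h$ is a square wave of height $L$.

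For $T=2$, the even Fourier coefficients vanish. For odd $l>0$,
$$|a_l|=\frac2{\pi l}\left|\int_{(1-\mu)/2}^{1/2}\frac{\sin\pi lt}t\,dt\right|\le\frac2{\pi l}\int_0^\pi\frac{\sin t}t\,dt,\qquad|b_l|=\frac{2L}{\pi l}.$$
The last integral is less than $1.86$.

Replace $y$ by its Fejér means. This does not increase $|a_l|$. The derivatives converge in $L_1$, so the compositions with $h$ converge in total variation, and $lb_l$ converges uniformly in $l$. A Fejér mean of high order therefore gives a $\gamma$-pattern with $\gamma=1.86/L$. By Lemma 3.4, one smooth periodic delay with $\dot\tau\le\mu$ destabilizes some single-input single-output system of gain below $1.86/L$. The order of this system depends on $\mu$.

## 5. Conclusions

For time-invariant, globally Lipschitz systems satisfying the incremental inequality (2), the optimal small-gain constant under bounded delays with $\dot\tau\le\mu$ is given by (7). The Lyapunov-Krasovskii weight $1/(1-\mu)$ yields this constant for $\mu\le1-e^{-\pi/2}$. Near $\mu=1$, the true loss of gain is only logarithmic in $1/(1-\mu)$.

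The numbers $\Lambda_s$ have been bounded but not evaluated. If the lower bound in (9) is an equality, the maximum in (17) gives $\gamma^*(\mu)$ for every rate. Whether this is so is left open.
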